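# Concave Formulations of Unconstrained 0–1 Quadratic Programming: The Trade-off between Size, Nondifferentiability and Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a lower-order term in the exponent, how few local minima a concave formulation of the 0–1 quadratic problem in $n$ variables can have. The formulations considered minimize, over a polyhedron, the minimum of finitely many differentiable concave pieces. Once the signs of the coefficients are fixed, the polyhedron is fixed and the pieces depend linearly on the coefficients. Allow $s$ inequalities, and allow $\kappa$ pieces to meet at an integer point, where $s\ge 4n+2$ and $s\kappa\le 2^n$. Then the least possible worst-case number of local minimum values, over instances without ties, is
$$\frac{2^n}{s\kappa}\;2^{-O(\sqrt{\log n\,\log (s\kappa)})}.$$
No complexity assumption is used. In particular, if $s$ and $\kappa$ are polynomial in $n$, some instance with polynomially bounded integer coefficients has $2^n/n^{O(1)}$ local minima that are not global.

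**Key words.** 0–1 quadratic programming, concave programming, piecewise linear functions, local minimum, extended formulation, nonnegative rank.

## 1. Introduction

Consider the unconstrained 0–1 quadratic problem
$$(P)\qquad \mathrm{Min}\Big\{f_c(x)=\sum_{I}c_I\,x_I \;\Big/\; x\in\{0,1\}^n\Big\},\qquad x_I=\prod_{j\in I}x_j,$$
where $I$ runs over the subsets of $\{1,\dots,n\}$ with one or two elements.

By a result of Rosenberg [10], the integrality constraints can be dropped. Adding suitable multiples of $x_j-x_j^2$ then gives the classical concave problem $(Q)$. Michelon [8] introduced two other concave formulations, $(CMP)$ and $(SLCP)$. Their integer local minima are among those of $(Q)$, and he proposed the number of local minima as a criterion for comparing formulations. His gains come from two devices: a nondifferentiable objective function, and additional variables and constraints. We ask how many local minima these devices can remove when they are used as well as possible.

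Earlier work bears on the two ends of this question. On the hypercube, a vertex that is strictly better than its $n$ neighbours is a local minimum of every concave extension. Spink [12] proved that a quadratic can have $\binom{n}{\lfloor n/2\rfloor}$ such vertices and no more, and Hastings [5] studied larger Hamming neighbourhoods. At the other end, a linear formulation has no local minima except the global ones. Fiorini, Massar, Pokutta, Tiwary and de Wolf [4] showed that it needs exponentially many inequalities, and Kaibel and Weltge [6] obtained the bound $1.5^n$. Levin, Kileel and Boumal [7] give a qualitative theory of the effect of lifting on local minima. We know of no published bound relating the number of local minima to the size of a general nonlinear formulation.

This paper gives such a bound and shows that it is essentially sharp. We use the class of formulations in Definition 2.1. For fixed signs of the coefficients, their feasible polyhedron is fixed and their concave pieces are linear in $c$. The class contains $(Q)$, $(CMP)$, $(SLCP)$ and the linear extended formulations. The *size* $s$ counts inequalities, and the *multiplicity* $\kappa$ counts the pieces that meet at an integer point. Let $L(n,s,\kappa)$ be the best attainable worst-case number of local minimum values on instances without ties. For $n\ge300$, $s\ge4n+2$ and $s\kappa\le2^n$ we prove
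$$2^{-510\Lambda}\,\frac{2^n}{s\kappa}\;\le\;L(n,s,\kappa)\;\le\;8\,\frac{2^n}{s\kappa},\qquad \Lambda=\sqrt{\log n\,\log(s\kappa)}. \tag{1.1}$$
Logarithms are to base 2, and the constants have not been optimized.

Thus, for the best formulations throughout this range,
$$\text{size}\times\text{multiplicity}\times\text{number of local minimum values}=2^{\,n-o(n)}.$$
When $s\kappa$ is superpolynomial, (1.1) gives the finer statement $L=2^n/(s\kappa)^{1+o(1)}$. Linear formulations correspond to the single case $\kappa=L=1$.

Section 2 defines the formulations and proves the upper bound. Section 3 proves a theorem on nonnegative factorizations, from which Section 4 derives the lower bound. Several ingredients have precedents. The passage from polyhedra to factorizations is due to Yannakakis [13]. We bound factorizations by the hyperplane separation method, as in Rothvoss [11]. Fawzi [3] applied harmonic analysis to factorizations of squared inner products. Sums of squares of linear equations serve as instances with many minima in [5].

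## 2. Concave Formulations of (P)

**DEFINITION 2.1.** A *concave formulation* assigns the following to each sign vector $\omega=(\omega_I)$, $\omega_I=\pm1$:

- a polyhedron $K$ in a space of any dimension;
- a point $v_x\in K$ for each $x\in\{0,1\}^n$, called an *integer point*;
- finitely many *pieces* $p$, each a family of functions $\varphi_{p,I}$ that are concave on $K$ and differentiable on an open set containing $K$.

For $c$ with $\omega_Ic_I\ge0$ for all $I$, put
$$F^p_c=\sum_I|c_I|\,\varphi_{p,I},\qquad F_c=\min_pF^p_c .$$
We require, for all such $c$,
$$F_c(v_x)=f_c(x)\quad\forall x\in\{0,1\}^n,\qquad\qquad \min_KF_c=\min_{\{0,1\}^n}f_c. \tag{2.1}$$

The formulation has *size* at most $s$ if each $K$ is described by $s$ inequalities and any number of equations.

Applying (2.1) with one nonzero coefficient gives $\varphi_{p,I}(v_x)\ge\omega_Ix_I$. Call $p$ *active* at $x$ if equality holds for every $I$. When no coefficient vanishes, the active pieces are exactly those attaining the minimum in $F_c(v_x)$. The formulation has *multiplicity* at most $\kappa$ if at most $\kappa$ pieces are active at each $x$. The total number of pieces is not restricted, and the functions need not be efficiently computable.

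The formulations in [8] fit this definition as follows.

- In $(Q)$, $K=[0,1]^n$ and there is one piece. It represents $x_ix_j$ by $\frac12(x_i+x_j)-\frac12(x_i-x_j)^2$, and $-x_ix_j$ by $\frac12(x_i+x_j)-\frac12(x_i+x_j)^2$.
- In $(CMP)$, these terms become $\min\{x_i,x_j\}$ and $\min\{0,1-x_i-x_j\}$. A piece is a choice of one branch in each term.
- In $(SLCP)$, the negative terms are instead linearized by $O(n^2)$ additional inequalities.

An instance is *without ties* if $f_c$ takes $2^n$ different values. This excludes trivial examples such as $c=0$. For a given formulation, take the largest number of different values of $F_c$ at its local minima on $K$, over all instances without ties. We define $L(n,s,\kappa)$ as the minimum of this number over all formulations of size at most $s$ and multiplicity at most $\kappa$. Our lower bound uses only integer points, so (1.1) also holds if one counts integer local minima, as in [8].

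**THEOREM 2.2.** *If $s\ge4n+2$ and $s\kappa\le2^n$, then $L(n,s,\kappa)\le8\cdot2^n/(s\kappa)$. This bound is met by a piecewise linear formulation.*

*Proof.* Put $t=s-2n-1\ge s/2$, and let $k$ be the largest integer with $2^k\le t\kappa$. Then $1\le k\le n$ and $2^k>s\kappa/4$.

A *move* is a nonzero 0–1 vector supported on the first $k$ coordinates. A *list* is a sequence $\mu=(\mu_1,\dots,\mu_t)$ of moves, and we set $\mu_0=0$. Select at most $\kappa$ lists that together contain every move. Put $\rho(\mu)=0$ for the selected lists and $\rho(\mu)=1$ for the others. Define
$$K=\Big\{(\lambda,\xi)\;\Big/\;\lambda_0,\dots,\lambda_t\ge0,\ \sum_i\lambda_i=1,\ \xi\in[0,1]^n\Big\},\qquad v_x=((1,0,\dots,0),x),$$
$$F_c(\lambda,\xi)=\min_{\mu,\;y\in\{0,1\}^n}\Big\{\sum_{i=0}^t\lambda_if_c(y\oplus\mu_i)+2\|c\|_1\big(\rho(\mu)\lambda_0+\|\xi-y\|_1\big)\Big\},$$
where $\oplus$ is addition modulo 2.

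Each piece $(\mu,y)$ is affine on $K$, is linear in the numbers $|c_I|$ for fixed signs, and is at least $\min f_c$. Two values of $f_c$ differ by at most $\|c\|_1$, so (2.1) holds. The pieces active at $x$ are the pairs $(\mu,x)$ with $\mu$ selected. The size is therefore at most $s$ and the multiplicity at most $\kappa$.

Take an instance without ties. Divide $\{0,1\}^n$ into $2^{n-k}$ classes according to the last $n-k$ coordinates. Let $(\lambda,\xi)$ be a local minimum. Any piece $(\mu,y)$ attaining $F_c$ there also has a local minimum there, which is global because the piece is affine. Hence $\xi=y$, and $\lambda$ is supported on the smallest of the numbers
$$f_c(y)+2\rho(\mu)\|c\|_1,\quad f_c(y\oplus\mu_1),\ \dots,\ f_c(y\oplus\mu_t).$$

If $\lambda_0>0$, then $\rho(\mu)=0$, and the absence of ties forces $\lambda_0=1$. All selected lists then attain $F_c$ at this point, so $y$ is the best point of its class.

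If $\lambda_0=0$, compare with the list that repeats the best move from $y$. This shows that $F_c(\lambda,\xi)$ is the least value of $f_c$ on the other points of the class. It is thus the best or second best value in the class.

There are consequently at most $2\cdot2^{n-k}$ local minimum values. □

For $\kappa=1$, a concave quadratic objective does nearly as well. Following Balas [1], take variables $\lambda_z$ and $\xi_{z,j}$ for $z\in\{0,1\}^k$ and $j>k$, with $\lambda\ge0$, $\sum_z\lambda_z=1$ and $0\le\xi_{z,j}\le\lambda_z$. The vertices correspond to $\{0,1\}^n$, and every monomial with at most one index above $k$ becomes linear. Treat the other monomials as in $(Q)$, with $x_j=\sum_z\xi_{z,j}$. The objective is affine between two vertices of the same class. With size at most $(2n+1)2^k$, an instance without ties therefore has at most $2^{n-k}$ integer local minima.

## 3. Nonnegative Factorizations of Squared Inner Products

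Throughout this section, $R\ge300$ is an integer and $D\le R$. We fix a nonempty set $U\subset\mathbb Z^D$ of nonzero, pairwise nonparallel vectors of Euclidean length at most $R$. Note that $|U|\le(3R)^D$.

Write $\hat u=u/|u|$. Expectations and probabilities refer to a standard Gaussian vector $a\in\mathbb R^D$. For functions of one real variable, norms and orthogonality refer to the standard Gaussian measure. The norm $\|\cdot\|$ of a matrix is its operator norm. Put
$$\ell=R^6,\qquad\varepsilon=R^{-4},\qquad\sigma=R^{-16},\qquad\nu=\sigma^3/R=R^{-49}.$$
In the lemmas, $\beta:U\to[0,1]$ is arbitrary and $B=\sum_u\beta(u)$.

**LEMMA 3.1.** *Let $\psi$ be square integrable and orthogonal to all polynomials of degree less than $\ell$. Let $z_u$, $u\in U$, be unit vectors in a Euclidean space. Then*
$$\mathbb E\,\Big|\sum_u\beta(u)\,\psi(a\cdot\hat u)\,z_u\Big|^2\le2B\|\psi\|^2 .$$

*Proof.* For $u\ne u'$, the number $|u|^2|u'|^2-(u\cdot u')^2$ is a positive integer. Hence $(\hat u\cdot\hat u')^2\le1-R^{-4}$, and
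$$|\hat u\cdot\hat u'|^\ell\le e^{-R^2/2}\le(3R)^{-R}\le1/|U|.$$
Let $\psi_i$ be the coefficients of $\psi$ in the orthonormal Hermite basis. The standard identity for correlated Gaussians [9, Chapter 11] gives
$$\mathbb E\,\psi(a\cdot\hat u)\psi(a\cdot\hat u')=\sum_{i\ge\ell}\psi_i^2\,(\hat u\cdot\hat u')^i.$$
For $u\neq u'$ this is at most $\|\psi\|^2/|U|$ in absolute value. On expanding the square, the diagonal terms and the off-diagonal terms each contribute at most $B\|\psi\|^2$. □

**LEMMA 3.2.** *If $1\le m\le D$ and $B>2(5R)^{m-1}$, then $\sum_u\beta(u)\hat u\hat u^T$ has $m$ eigenvalues that are at least $B/(32R^3)$.*

*Proof.* Suppose not, and let $V$ be spanned by eigenvectors for the $m-1$ largest eigenvalues. Then
$$\sum_u\beta(u)\,\mathrm{dist}(\hat u,V)^2<B/(32R^2).$$
The vectors with $\mathrm{dist}(\hat u,V)>1/(4R)$ therefore have total weight less than $B/2$. Since $\beta\le1$, more than $B/2$ vectors $u$ lie within distance $1/4$ of $V$.

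Their projections on $V$ have length at most $R$ and mutual distances at least $1/2$. Comparing volumes shows that there are at most $(4R+1)^{m-1}$ of them, a contradiction. □

**LEMMA 3.3.** *Let $P:\mathbb R^D\to\mathbb R^D$ be a polynomial map of degree at most $\ell$, and let $r,\theta>0$ and $1\le m\le D$. The probability that $|P(a)|\le r$ and that the Jacobian $\nabla P(a)$ has $m$ singular values at least $\theta$ is at most $(2\ell D^3r/\theta)^m$.*

*Proof.* By the Cauchy–Binet formula, the squares of the $m\times m$ minors of such a Jacobian sum to at least $\theta^{2m}$. There are at most $D^{2m}$ minors, so one of them has absolute value at least $(\theta/D)^m$.

Fix a minor, and fix the variables outside its columns. Its rows define a polynomial map $\mathbb R^m\to\mathbb R^m$. By Bézout's inequality [2, Section 11.5], a point has at most $\ell^m$ preimages at which the Jacobian of this map is nonsingular. Consider the set where the map takes values in $[-r,r]^m$ and the minor has absolute value at least $(\theta/D)^m$. By the change of variables formula, its Lebesgue measure is at most $\ell^m(2r)^m(D/\theta)^m$.

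The Gaussian density is at most 1. Integrating over the other variables and summing over the minors gives the result. □

We shall test factorizations against the function
$$w(t)=\mathbf 1[\varepsilon\sigma<|t|\le\sigma]-\varepsilon^{-2}\,\mathbf 1[|t|\le\varepsilon\sigma]-\nu .$$
The sum $\sum_u\beta(u)w(a\cdot\hat u)$ is positive only if much weight lies near the hyperplane $a^\perp$ and little lies very near it. We show that this makes a certain vector field nearly vanish while its Jacobian has large rank. Lemma 3.3 will make that event rare.

**LEMMA 3.4.** $\displaystyle\ \mathbb E\,\max\Big\{0,\sum_u\beta(u)\,w(a\cdot\hat u)\Big\}\le5R^{65}.$

*Proof.* We may assume $B>0$. Let $N=N(a)$ be the total weight of the $u$ with $\varepsilon\sigma<|a\cdot\hat u|\le\sigma$. Let $N_0$ be the total weight of those with $|a\cdot\hat u|\le\varepsilon\sigma$. The sum in the statement equals $N-\varepsilon^{-2}N_0-\nu B$. It is therefore enough to bound $\mathbb E[N\mathbf 1_G]$, where
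$$G=\{N>\nu B,\ \ N_0<\varepsilon^2N\}.$$

Let $\chi$ be the odd continuous function given for $t\ge0$ by
$$\chi(t)=\begin{cases}-(\varepsilon^{-1}-1)\,t& t\le\varepsilon\sigma,\\ t-\sigma&\varepsilon\sigma\le t\le\sigma,\\0&t\ge\sigma.\end{cases}$$
Put
$$\Phi(a)=\sum_u\beta(u)\chi(a\cdot\hat u)\,\hat u,\qquad J(a)=\sum_{u:\ \varepsilon\sigma<|a\cdot\hat u|\le\sigma}\beta(u)\,\hat u\hat u^T .$$
Almost everywhere on $G$,
$$|\Phi|\le\sigma(N+N_0)\le2\sigma N,\qquad\|\nabla\Phi-J\|\le N_0/\varepsilon\le\varepsilon N. \tag{3.1}$$

Write $\chi=\pi+\psi$, where $\pi$ is the orthogonal projection of $\chi$ on the polynomials of degree at most $\ell$. For a polynomial $h$ of degree less than $\ell$, Gaussian integration by parts gives $\langle\psi',h\rangle=\langle\psi,th-h'\rangle=0$. So Lemma 3.1 applies to both $\psi$ and $\psi'$. By orthogonality,
$$\|\psi\|\le\|\chi\|\le\sigma,\qquad\|\psi'\|\le\|\chi'\|\le\varepsilon^{-1}.$$

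Let $\Phi=P+Z$ be the corresponding decomposition, so that $P$ is a polynomial map of degree at most $\ell$. With $\|\cdot\|_F$ the Frobenius norm, define
$$\Xi=\sigma^{-2}|Z|^2+\varepsilon^{-2}\|\nabla Z\|_F^2 .$$
Lemma 3.1, applied with $z_u=\hat u$ and with $z_u=\hat u\hat u^T$, gives $\mathbb E\,\Xi\le2B(1+\varepsilon^{-4})\le4BR^{16}$.

On the part of $G$ where $\Xi>N^2$, we have $N<\Xi/(\nu B)$. This part contributes at most $4R^{16}/\nu=4R^{65}$. The part where $N\le2$ contributes at most 2.

Divide the rest of $G$ into sets $G_m$ according to
$$N_m<N\le5R\,N_m,\qquad N_m=2(5R)^{m-1}.$$
Since $N\le(3R)^D$, only $1\le m\le D$ can occur. On $G_m$ we have $\Xi\le N^2$, so (3.1) gives
$$|P|\le3\sigma N\le15R\sigma N_m,\qquad\|\nabla P-J\|\le2\varepsilon N.$$
Apply Lemma 3.2 to the weights occurring in $J$. It shows that $J$ has $m$ eigenvalues at least $N/(32R^3)\ge3\varepsilon N$. Hence $\nabla P$ has $m$ singular values at least $\varepsilon N_m$. By Lemma 3.3,
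$$\Pr(G_m)\le\big(30\,\ell R^4\sigma/\varepsilon\big)^m=(30R^{-2})^m\le(10R)^{-m}.$$
Since $N\le2(5R)^m$ on $G_m$, these sets contribute at most $\sum_{m\geq1}2\cdot2^{-m}=2$.

The total is at most $4R^{65}+4\le5R^{65}$. □

**THEOREM 3.5.** *Suppose that nonnegative functions $\alpha_l$ and $\beta_l$, $1\le l\le s$, satisfy*
$$\Big|\sum_{l=1}^s\alpha_l(a)\beta_l(u)-(a\cdot\hat u)^2\Big|\le R^{-57}\qquad\forall u\in U,\ \forall\,|a|\le R .$$
*Then $|U|\le R^{116}s$.*

*Proof.* Discard the $\beta_l$ that vanish identically and rescale the others so that $\max_u\beta_l(u)=1$. Then $\alpha_l(a)\le2R^2$. Since $|w|\le2R^8$, we have for $|a|\le R$
$$\sum_u(a\cdot\hat u)^2w(a\cdot\hat u)\le2R^2\sum_l\max\Big\{0,\sum_u\beta_l(u)w(a\cdot\hat u)\Big\}+2\nu|U|. \tag{3.2}$$
We integrate (3.2) over $|a|\le R$ against the Gaussian measure.

Fix $u$ and put $t=a\cdot\hat u$. The density of $t$ lies between $1/3$ and $1/2$ on $[-\sigma,\sigma]$. The component of $a$ orthogonal to $u$ is independent of $t$. With probability at least $1/2$ its squared length is at most $2D$, and then $|t|\le\sigma$ implies $|a|\le R$. Thus each $u$ contributes to the integral of the left side at least
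$$\frac12\cdot\frac29(1-\varepsilon^3)\sigma^3-\varepsilon\sigma^3-\nu\ \ge\ \sigma^3\Big(\frac1{10}-\frac2R\Big).$$
Lemma 3.4 now gives $|U|\,\sigma^3(1/10-4/R)\le10R^{67}s$. Hence $|U|\le120R^{115}s\le R^{116}s$. □

## 4. Unavoidable Local Minima of Concave Formulations

Fix a concave formulation of size at most $s$ and multiplicity at most $\kappa$. We use only one sign vector $\omega$: positive on the products and negative on the linear terms. Additive constants in an instance are ignored.

We first express the derivatives at an integer point as matrices. Fix $x\in\{0,1\}^n$ with $x\ne0$. For a symmetric matrix $H$, the function $y\mapsto(y-x)^TH(y-x)$ on $\{0,1\}^n$ has coefficients
$$c_{ij}(H)=2H_{ij},\qquad c_j(H)=H_{jj}-2(Hx)_j. \tag{4.1}$$
The coefficient of $H_{jj}$ in $c_j(H)$ is $1-2x_j=\pm1$, so $H\mapsto c(H)$ is a linear bijection.

Let $T$ be the cone of feasible directions of $K$ at $v_x$. It is described by linear equations and at most $s$ homogeneous inequalities $A_l(d)\ge0$. For a piece $p$ active at $x$, define the symmetric matrix $Y_p(d)$, linear in $d$, by
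$$\langle H,Y_p(d)\rangle=\sum_I\omega_I\,c_I(H)\,\nabla\varphi_{p,I}(v_x)\cdot d\qquad\text{for all symmetric }H.$$
When $c(H)$ has the signs $\omega$, this is the derivative of $F^p_{c(H)}$ at $v_x$ in the direction $d$.

Call $b\in\mathbb R^n$ *balanced* if its entries are positive and $\max_jb_j\le2\min_jb_j$.

**LEMMA 4.1.** (i) *If $b$ is balanced, $p$ is active at $x$ and $d\in T$, then $b^TY_p(d)\,b\ge0$.*

(ii) *Suppose that $\omega_Ic_I(H)>0$ for all $I$. Suppose also that $\langle H,Y_p(d)\rangle>0$ whenever $p$ is active, $d\in T$ and $Y_p(d)\ne0$. Then $v_x$ is a local minimum of $F_{c(H)}$ on $K$.*

*Proof.* (i) Put $c=c(bb^T)$. Then $c_{ij}>0$, and $c_j=b_j(b_j-2\,b\cdot x)\le0$ because $x\ne0$. So $c$ has the signs $\omega$. The point $x$ is optimal for this instance. By (2.1), on $K$ we have
$$F^p_c\ge F_c\ge f_c(x)=F_c^p(v_x).$$
Thus $v_x$ minimizes $F_c^p$, and the derivative in the direction $d$ is nonnegative.

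(ii) Put $c=c(H)$. Inactive pieces exceed $F_c(v_x)$ near $v_x$, so it suffices to consider an active piece $p$. Take a finite set of generators of $T$, and let $d$ be one of them. We claim that $F^p_c(v_x+\theta d)\ge F_c^p(v_x)$ for small $\theta>0$.

If $Y_p(d)\ne0$, the derivative is positive and the claim follows.

If $Y_p(d)=0$, then $\nabla\varphi_{p,I}(v_x)\cdot d=0$ for every $I$. Concavity gives
$$\varphi_{p,I}(v_x+\theta d)\le\varphi_{p,I}(v_x)\qquad\forall I.$$
The proof of (i), with $b=(1,\dots,1)$, shows that $v_x$ minimizes a combination of the $\varphi_{p,I}$ with strictly positive weights. All these inequalities are therefore equalities, which proves the claim.

By concavity, $F_c^p\ge F^p_c(v_x)$ on the convex hull of $v_x$ and the points $v_x+\theta d$. This hull is a neighbourhood of $v_x$ in $K$. □

The hard instance will be built from random linear equations. Assume $n\ge300$ and $n\le s\kappa\le2^n$, and put
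$$\Lambda=\sqrt{\log n\,\log(s\kappa)},\qquad M=\lceil2^\Lambda\rceil,\qquad k=\Big\lceil\frac{\log (s\kappa)}{\log M}\Big\rceil+234,\qquad R=nM,\qquad\tau=R^{-126}.$$
Then $M\ge n$ and $k+1\le\sqrt n+236\le n$. Choose $r_1,\dots,r_k$ independently and uniformly in $\{1,\dots,M\}^n$, and set
$$b_0=(3M,\dots,3M),\qquad b_i=b_0+r_i\quad(1\le i\le k).$$
We say that $x\neq0$ is *locked* if
$$\sum_{i=0}^kb_i^TY_p(d)\,b_i>\tau\,\|Y_p(d)\|$$
for every piece $p$ active at $x$ and every $d\in T$ with $Y_p(d)\ne0$.

**LEMMA 4.2.** *Every $x\ne0$ is locked with probability at least $1-1/M$.*

*Proof.* Suppose that $x$ is not locked. Then some $Y=Y_p(d)$ has $\|Y\|=1$ and, by Lemma 4.1(i), $0\le b_i^TYb_i\le\tau$ for all $i$. For a unit vector $\xi$ and $0\le\theta\le1$, the vectors $b_i\pm\theta\xi$ are balanced. Hence
$$0\le\tau\pm2\theta\,\xi^TYb_i+\theta^2\,\xi^TY\xi .$$
Taking $\theta=\sqrt\tau$ gives $|Yb_i|\le\sqrt\tau$. Taking $\theta=1$ and adding the two inequalities shows that all eigenvalues of $Y$ are at least $-\tau$. The largest eigenvalue is therefore 1, and the trace is at least $1/2$. So for some index $j$,
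$$|Yb_i|\le\sqrt\tau\quad(0\le i\le k),\qquad Y_{jj}\ge\frac1{2n}. \tag{4.2}$$

Now fix an active piece $p$ and an index $j$. We bound the probability that some $Y=Y_p(d)$, $d\in T$, satisfies (4.2). Condition on all entries of $r_1,\dots,r_k$ except the $j$th, and write $r_i=r_i'+u_ie_j$, where $r_i'$ has $j$th entry zero. Let $U$ be the set of vectors
$$u=(u_1,\dots,u_k,1),\qquad u_i\in\{1,\dots,M\},$$
for which a suitable direction exists. For each $u\in U$ choose such a direction $d_u$, and put $Y^u=Y_p(d_u)$. If $U$ is nonempty, it meets the assumptions of Section 3 with $D=k+1$.

For $a\in\mathbb R^{k+1}$ with $|a|\le R$, define
$$b(a)=R^2b_0-\sum_{i=1}^ka_ir_i'+a_{k+1}e_j .$$
This vector does not depend on $u$. Its entries differ from $3MR^2$ by at most $R^2$, so it is balanced. By Lemma 4.1(i) and Farkas' lemma, there are numbers $\alpha_l(a)\ge0$ such that
$$b(a)^TY_p(d)\,b(a)=\sum_l\alpha_l(a)\,A_l(d)\qquad\forall d\in T. \tag{4.3}$$

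On the other hand, for a given $u\in U$ we can write
$$b(a)=z+(a\cdot u)\,e_j,\qquad z=R^2b_0-\sum_{i=1}^ka_i(b_i-b_0).$$
The vector $z$ is a combination of $b_0,\dots,b_k$ whose coefficients have absolute sum at most $3R^2$. Also $|b_i|\le4M\sqrt n\le R$. Thus $|z|\le3R^3$, and (4.2) gives $|Y^uz|\le3R^2\sqrt\tau$. Since $|a\cdot u|\le R^2$,
$$\big|\,b(a)^TY^ub(a)-(a\cdot u)^2\,Y^u_{jj}\big|\le|Y^uz|\,\big(|z|+2R^2\big)\le12R^5\sqrt\tau .$$
Divide by $|u|^2Y^u_{jj}\ge1/(2n)$ and use (4.3). With $\beta_l(u)=A_l(d_u)/(|u|^2Y^u_{jj})\geq0$, we obtain
$$\Big|\sum_l\alpha_l(a)\beta_l(u)-(a\cdot\hat u)^2\Big|\le24nR^5\sqrt\tau\le R^{-57}.$$
Theorem 3.5 gives $|U|\le R^{116}s$.

The conditional probability is $|U|/M^k$. Sum over the at most $\kappa n$ pairs $(p,j)$ and use $n\le M$ and $R\le M^2$. The probability that $x$ is not locked is at most
$$\kappa n\,R^{116}s\,M^{-k}\le s\kappa\,M^{233-k}\le1/M.\qquad\square$$

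**THEOREM 4.3.** *Let $n\ge300$ and $n\le s\kappa\le2^n$, and put $\Lambda=\sqrt{\log n\,\log(s\kappa)}$. Consider any concave formulation of size at most $s$ and multiplicity at most $\kappa$. There are a nonnegative quadratic $q$, with integer coefficients of absolute value at most $2^{510\Lambda}$, and a set $X\subset\{0,1\}^n$ of zeros of $q$, such that:*

(i) *$|X|\ge2^{\,n-510\Lambda}/(s\kappa)$;*

(ii) *for every quadratic $g$ with coefficients in $[-1,1]$ and every $x\in X$, the point $v_x$ is a local minimum of the formulation of $q+g$.*

*Proof.* By Lemma 4.2, we can fix $r_1,\dots,r_k$ so that at least $2^{n-1}$ points are locked. For $x\ne0$, the vector $(b_0\cdot x,\dots,b_k\cdot x)$ is determined by $\sum_jx_j$ and the numbers $r_i\cdot x$. It therefore takes at most $nR^k$ values. Let $(\gamma_0,\dots,\gamma_k)$ be its most frequent value on the locked points, and let $X$ be the set of locked points with this value.

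We have
$$k\log n\le\Lambda+235\log n,\qquad k\log M\le\log(s\kappa)+235\log M .$$
Moreover $8<\log n\le\Lambda$ and $\log M\le\Lambda+1$. Hence
$$\log|X|\ge n-1-\log(nR^k)\ge n-\log(s\kappa)-472\Lambda-236,$$
which proves (i).

Define
$$q(y)=R^{128}\sum_{i=0}^k(b_i\cdot y-\gamma_i)^2 .$$
It vanishes on $X$. Its coefficients are integers of absolute value at most $R^{131}\le2^{510\Lambda}$.

Let $x\in X$. Under (4.1), the instance $q+g$ corresponds to
$$H=R^{128}\sum_{i=0}^kb_ib_i^T+H_g,$$
where $H_g$ corresponds to $g$. Each $b_i$ is balanced, so each square contributes coefficients with the signs $\omega$. Those contributed by $b_0$ all exceed 1 in absolute value. Thus $\omega_Ic_I(H)>0$ for every $I$.

By (4.1), the entries of $H_g$ have absolute value at most $1/2$ off the diagonal and at most $n$ on it. So $|\langle H_g,Y\rangle|\le2n^2\|Y\|$ for every $Y$. Since $x$ is locked, every nonzero $Y=Y_p(d)$, with $p$ active and $d\in T$, satisfies
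$$\langle H,Y\rangle>(R^{128}\tau-2n^2)\,\|Y\|=(R^2-2n^2)\,\|Y\|>0 .$$
Lemma 4.1(ii) completes the proof. □

**COROLLARY 4.4.** (i) *The bounds* (1.1) *hold whenever $n\ge300$, $s\ge4n+2$ and $s\kappa\le2^n$.*

(ii) *Consider concave formulations whose size and multiplicity are polynomial in $n$. For all large $n$, some instance with polynomially bounded integer coefficients and a unique optimal solution has at least $2^n/n^{O(1)}$ integer local minima that are not global.*

*Proof.* (i) The upper bound is Theorem 2.2. For the lower bound, take $g(y)=\sum_j2^{-j}y_j$ in Theorem 4.3. Since $q$ takes integer values, $q+g$ has no ties.

(ii) Here $\Lambda=O(\log n)$. Choose $x^*\in X$, and let $g(y)$ be the Hamming distance from $y$ to $x^*$. Then $x^*$ is the only minimizer of $q+g$, and every other point of $X$ gives a local minimum that is not global. □

The next example shows why nondifferentiability has to be measured in Theorem 4.3.

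**EXAMPLE 4.5.** Homogenize the objective function of $(CMP)$:
$$C_c(\xi,\theta)=\sum_jc_j\xi_j+\sum_{c_{ij}>0}c_{ij}\min\{\xi_i,\xi_j\}+\sum_{c_{ij}<0}c_{ij}\max\{0,\xi_i+\xi_j-\theta\}.$$
Now use two copies of it:
$$\mathrm{Min}\{C_c(\xi,1-\theta)+C_c(\eta,\theta)\;/\;0\le\xi_j\le1-\theta,\ \ 0\le\eta_j\le\theta\ \ \forall j\}.$$
The vertices of the feasible set are $v_x=(x,0,0)$ and $(0,y,1)$, for $x,y\in\{0,1\}^n$. On the segment joining two such points, the objective equals $(1-\theta)f_c(x)+\theta f_c(y)$.

This is a concave formulation of size $4n$ in which $v_x$ is a local minimum only if $x$ is optimal. By Theorem 4.3, its multiplicity is at least $2^{n-o(n)}$. Its description is nevertheless short, because a sum of $O(n^2)$ minima can have exponentially many pieces.

## 5. Conclusion

Within the class of Definition 2.1, the two devices used in [8] have the same worst-case effect. Up to the factor $2^{O(\Lambda)}$, only the product of the size and the multiplicity matters, and the best attainable number of local minimum values is $2^n$ divided by this product.

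A formulation of polynomial size with a single differentiable piece can therefore improve on $2^n$ by no more than a polynomial factor. A nondifferentiable formulation of polynomial size can gain an exponential factor, but only if exponentially many pieces meet at some integer point.

In the lower bound, concavity was used only in Lemma 4.1(ii). If the pieces are merely differentiable, the same proof shows that no feasible direction at the points $v_x$, $x\in X$, has a negative directional derivative. Theorem 4.3 also applies to formulations for polynomials of higher degree, provided that their restriction to quadratic instances satisfies Definition 2.1.

Two questions remain. For polynomial $s\kappa$, our bounds give $L=2^n/n^{\Theta(1)}$ without fixing the exponent, and we do not know whether the factor $2^{O(\Lambda)}$ can be reduced. Also, the proof does not cover semidefinite feasible sets, or constraints that depend on the magnitudes of the coefficients.
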